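# Bounding Subgraph GNNs Beyond Fixed Policies: 3-WL Is Θ(n) Re-selections Away

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-based Subgraph GNNs are bounded by 3-WL, and for the standard selection policies this bound is known to be strict. We study networks that start from an arbitrary policy and may re-select their weighted subgraphs using the features they have computed. We ask: (1) *What is the exact expressive power of these networks?* (2) *How many selections are needed to reach 3-WL?* We give a refinement test that captures networks with $r$ selections exactly. For the standard policies, these tests form an infinite strict hierarchy below 3-WL. On $n$-node graphs, $8n$ selections reach 3-WL. Our main result is that $\Omega(n)$ are necessary, even if unlimited message passing follows each selection and the initial policy is an arbitrary function of neighbourhoods of radius $cn$, for a constant $c>0$. For subgraphs with $m$ roots, reaching $(m+2)$-WL takes $\Theta(n^m)$ selections.

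## 1 Introduction

Message passing networks separate no more graphs than colour refinement [15, 16]. Subgraph GNNs pass this limit by running message passing on a bag of subgraphs chosen by a selection policy [7]. Frasca, Bevilacqua, Bronstein and Maron [1] proved that node-based models, which use one subgraph per node, are bounded by 3-WL under the node-deletion, node-marking and ego-network policies. Zhang et al. [2] sharpened the bound to a test called SSWL, which is attained under node marking and is strictly weaker than 3-WL.

These results concern a short list of policies, fixed before any feature is computed. They leave open whether a richer policy, or one computed by the network itself, would close the gap. A strict inclusion also says little about the size of the gap: a few dense layers might be enough to close it.

**Main contributions.** We extend the bound of [1] to networks with $r$ *stages*. A stage runs any number of layers on a fixed bag, and the resulting features select the next bag. We identify a test $\mathsf{RS}^\pi_r$ with exactly the power of $r$-stage networks with initial policy $\pi$. For each model $\mathcal N$ in the main theorem of [1], we obtain

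$$\mathcal N\ \preceq\ \mathsf{RS}^\pi_1\ \prec\ \mathsf{RS}^\pi_2\ \prec\ \mathsf{RS}^\pi_3\ \prec\ \cdots\ \prec\ 3\text{-WL}.$$

We then determine the length of this hierarchy on $n$-node graphs. It is $\Theta(n)$ for node-based policies and $\Theta(n^m)$ for policies with $m$ roots. The lower bound is our main theorem. One pair of graphs defeats all networks with at most $cn^m$ stages and all initial policies of radius at most $cn$, however those policies are computed. Both orders of growth are optimal.

## 2 Previous and related work

**Expressive power of Subgraph GNNs.** Qian et al. [4] bound networks with $m$ marked nodes by $(m+2)$-WL, and related hierarchies appear in [5, 6]. Zhang et al. [3] characterise subgraph and local models, including higher-order ones, by homomorphism counts. The separations in [2, 3] are the closest results to ours. They concern fixed connectivity, and for node marking our first level is the test of [2]. The learned policies of [4, 8] choose which subgraphs to keep, whereas ours change the subgraphs themselves.

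**Iteration numbers.** The $k$-dimensional Folklore WL test needs $\Theta(n^{k-1})$ rounds in the worst case. Döring and Neuen [13] proved the upper bound. The lower bound is due to Fürer [10] for $k=2$ and to Curticapean, Liu, Neuen and Seppelt [14] for $k\ge3$, improving on [12]. Lichter, Ponomarenko and Schweitzer [11] showed that walk refinement needs $\Theta(n)$ rounds. These lower bounds do not imply ours, since one stage can do the work of unboundedly many rounds.

**Techniques.** We encode parity equations as graphs in the manner of Cai, Fürer and Immerman [9]. From [14] we take the idea of indexing parities by zero-sum addresses and running a counter through them. Their counter is a path of equalities, and in our construction such a path is crossed in a single stage. Our new ingredient is a three-way junction over $\mathbb F_4$ that forces re-selection and remains compatible with addresses. Our upper bound on the number of stages uses the algebra chains of [11], with all but two coordinates frozen as in [13].

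## 3 Subgraph GNNs with re-selection

**Notation.** Graphs are finite, simple, undirected and node-attributed, with node set $V$. We fix the number of roots $m\ge1$ and put $k=m+1$. The node-based case is $m=1$.

We write $\mathbf v$ for a tuple in $V^k$ and $\mathbf y$ for a tuple in $V^{k+1}$. Replacing entry $i$ by $w$ gives $\mathbf v[i/w]$. For any map $g$ between index sets, $\mathbf v\circ g$ is the tuple with entries $v_{g(i)}$. The atomic type $\operatorname{atp}(\mathbf y)$ records attributes, equalities and adjacencies. One quantity *determines* another if equality of the first, possibly across different graphs, implies equality of the second.

As in [1], $(k+1)$-WL colours $(k+1)$-tuples and is equivalent to $k$-dimensional Folklore WL. We write $A\preceq B$ if $B$ separates every pair of graphs that $A$ separates, and $A\prec B$ if the converse also fails.

**Selection policies.** Following [1], a bag is a tensor $\mathcal Y:V^{k+1}\to\mathbb R^d$. For $i\ne j$, the entry $\mathcal Y(v_1,\dots,v_m,i,j)$ is the weight of $(i,j)$ in the subgraph with roots $v_1,\dots,v_m$. For $i=j$ it is the feature of node $i$. Non-edges may carry weights. The *label* of $\mathbf y$ is

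$$\tau(\mathbf y)=\Big(\operatorname{atp}(\mathbf y),\ \big(\mathcal Y(\mathbf y\circ g)\big)_{g:[k+1]\to[k+1]}\Big).$$

**Definition 1 (Policies).** A *policy* assigns a bag to each graph and commutes with isomorphisms. It is *WL-invariant* if the stable $(k+1)$-WL colour of $\mathbf y$ determines $\tau(\mathbf y)$. It has *radius* $\rho$ if $\tau(\mathbf y)$ is determined by the isomorphism type of the attributed subgraph induced by the nodes within distance $\rho$ of $\mathbf y$, with $\mathbf y$ distinguished.

Node marking, node deletion and the null policy, which copies the graph, have radius $0$. Ego-networks of depth $h$, marked or not, have radius $h$. All of these are WL-invariant, since "distance at most $h$" is definable with three variables. A general policy of radius $\rho$ can do much more, such as supply a complete isomorphism invariant of each depth-$\rho$ ego-network.

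**Definition 2 ($r$-stage Subgraph GNNs).** A *stage* receives a bag $\mathcal Y$ with labels $\tau$ and sets $\mathcal X(\mathbf v)=\mathcal Y(\mathbf v,v_k)$. Keeping $\tau$ fixed, it applies finitely many layers

$$\mathcal X'(\mathbf v)=\phi\Big(\big(\mathcal X(\mathbf v\circ g)\big)_{g:[k]\to[k]},\ \{\!\{(\tau(\mathbf v,w),\mathcal X(\mathbf v[k/w])):w\in V\}\!\}\Big).\tag{1}$$

A *re-selection* forms a new bag

$$\mathcal Y'(\mathbf y)=\eta\Big(\tau(\mathbf y),\ \big(\mathcal X(\mathbf y\circ g)\big)_{g:[k]\to[k+1]}\Big).\tag{2}$$

An *$r$-stage network* applies a policy, then $r$ stages separated by re-selections, and finally a function of the multiset of features. The functions $\phi$ and $\eta$ are arbitrary and may differ at each use.

**Proposition 3 (Known models).** The node-based Subgraph GNNs in the class $\Upsilon$ of [1] are one-stage networks, and any stack of ReIGN(2) layers fits in one stage. A 3-IGN layer applied to the bag costs one re-selection.

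All proofs are in the appendices.

## 4 A representational bound for every policy

Replacing the functions in (1) and (2) by injective ones gives a refinement test.

**Definition 4 (Re-selection test).** Let $\tau^0$ be the labels given by $\pi$. For $s\ge1$, put $\chi^{s,0}(\mathbf v)=\tau^{s-1}(\mathbf v,v_k)$ and

$$\chi^{s,q+1}(\mathbf v)=\Big(\big(\chi^{s,q}(\mathbf v\circ g)\big)_{g:[k]\to[k]},\ \{\!\{(\tau^{s-1}(\mathbf v,w),\chi^{s,q}(\mathbf v[k/w])):w\in V\}\!\}\Big).$$

Then put

$$\chi^s=(\chi^{s,q})_{q\ge0},\qquad \tau^s(\mathbf y)=\Big(\tau^{s-1}(\mathbf y),\big(\chi^s(\mathbf y\circ g)\big)_{g:[k]\to[k+1]}\Big).$$

The test $\mathsf{RS}^\pi_r$ separates two graphs if their multisets of $\chi^r$-colours differ.

**Theorem 5 ($\mathsf{RS}^\pi_r$ is the exact bound).** Every $r$-stage network with policy $\pi$ is bounded by $\mathsf{RS}^\pi_r$. On any finite set of graphs, the bound is attained by a network built from sums and ReLU MLPs. If $\pi$ is WL-invariant, then $\mathsf{RS}^\pi_r\preceq(m+2)$-WL for every $r$.

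With Proposition 3, this recovers Corollary 7 of [1]. Its proof is a standard induction. Enough re-selections make the WL bound tight.

**Theorem 6 (Re-selection reaches $(m+2)$-WL).** For every policy $\pi$ and every $r\ge8n^m$, the test $\mathsf{RS}^\pi_r$ separates all pairs of $n$-node graphs that $(m+2)$-WL separates.

*Proof idea:* The colours of a stage span a space that contains the matrix algebra generated by the previous stage. Chains of these algebras have length $O(n^m)$.

## 5 The distance between Subgraph GNNs and 3-WL

Our main theorem separates every two consecutive levels, using graphs of optimal size up to a constant factor.

**Theorem 7 (No local policy replaces a re-selection).** For each $m\ge1$ there is a constant $C_m\ge1$ with the following property. For all integers $r\ge1$ and $\rho\ge0$, there are graphs $G_0,G_1$ on the same set of at most $C_m(r^{1/m}+\rho)$ nodes such that:

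- **(a)** $\mathsf{RS}^\pi_r$ does not separate them for any policy $\pi$ of radius $\rho$;
- **(b)** $\mathsf{RS}^\pi_{r+1}$ separates them for every policy $\pi$.

*Proof idea:* The graphs encode a recurrence $F_t+F_{t+1}+F_{t+2}=0$ over $\mathbb F_2$ with conflicting boundary values. Reading one term occupies all $k$ positions of a tuple. Combining two terms requires two different $k$-tuples, so one of the terms must already be stored in the bag. A stage therefore advances two terms from each end. Addresses fold $r$ terms into $O(r^{1/m})$ nodes, and long tails keep the boundary values out of the policy's reach.

**Corollary 8 (An infinite hierarchy).** If $\pi$ is WL-invariant and has finite radius, then

$$\mathsf{RS}^\pi_1\prec\mathsf{RS}^\pi_2\prec\cdots\prec(m+2)\text{-WL}.$$

This follows from Theorems 5 and 7. Next take $c=(2C_m)^{-m}$, $r=\lfloor cn^m\rfloor$ and $\rho=\lfloor cn\rfloor$. Applying Theorem 7(b) with the null policy shows that $(m+2)$-WL separates the resulting pair, so we obtain the following.

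**Corollary 9 (The gap is $\Theta(n^m)$ stages).** For every $m\ge1$ there is $c>0$ such that, for all large $n$, two graphs with at most $n$ nodes are separated by $(m+2)$-WL but by no network with at most $cn^m$ stages and a policy of radius at most $cn$.

The number of stages has optimal order by Theorem 6. So does the radius: a policy of radius $n$ can give each node the isomorphism class of its component, which identifies the graph.

With Proposition 3, the case $m=1$ also limits hybrid architectures.

**Corollary 10 (Linearly many 3-IGN layers are needed).** Suppose a node-based network has a policy of radius at most $cn$ and interleaves 3-IGN layers with any number of ReIGN(2) layers. To match 3-WL on graphs with at most $n$ nodes, it needs $\Omega(n)$ 3-IGN layers. In particular, no policy computed by a 3-IGN of depth $o(n)$ lifts a one-stage network to 3-WL.

## 6 Conclusions

The 3-WL bound of [1] holds for every WL-invariant policy and survives any number of re-selections. From the standard policies, attaining it takes $\Theta(n)$ re-selections, and attaining its $m$-root analogue takes $\Theta(n^m)$. These are worst-case statements about node-attributed graphs. The negative results cover re-selections that only delete edges, while the attainment results also use weights on non-edges.

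## References

[1] F. Frasca, B. Bevilacqua, M. Bronstein, H. Maron. Understanding and extending Subgraph GNNs by rethinking their symmetries. NeurIPS 2022.

[2] B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for Subgraph GNNs via Subgraph Weisfeiler-Lehman tests. ICML 2023.

[3] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. ICLR 2024.

[4] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. NeurIPS 2022.

[5] C. Zhou, X. Wang, M. Zhang. From relational pooling to Subgraph GNNs. arXiv:2305.04963.

[6] S. Raßmann, G. Schindling, P. Schweitzer. Finite variable counting logics with restricted requantification. arXiv:2411.06944.

[7] B. Bevilacqua et al. Equivariant subgraph aggregation networks. ICLR 2022.

[8] B. Bevilacqua et al. Efficient Subgraph GNNs by learning effective selection policies. arXiv:2310.20082.

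[9] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[10] M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP 2001.

[11] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS 2019. arXiv:1905.03008.

[12] M. Grohe, M. Lichter, D. Neuen, P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. JACM, 2025.

[13] S. Döring, D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364.

[14] R. Curticapean, M. Liu, D. Neuen, T. Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711.

[15] C. Morris et al. Weisfeiler and Leman go neural. AAAI 2019.

[16] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

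[17] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR 2019.

[18] M. Grohe. The logic of graph neural networks. LICS 2021.

## A Proofs for Sections 3 and 4 – Networks and the re-selection test

Definition 4 has two direct consequences.

- **(C1)** Each of $\chi^s$ and $\tau^s$ determines the atomic type, its own value at earlier stages, and its own values at re-indexed tuples.
- **(C2)** For each $i\in[k]$, the colour $\chi^s(\mathbf v)$ determines the multiset $\{\!\{(\tau^{s-1}(\mathbf v,w),\chi^s(\mathbf v[i/w])):w\in V\}\!\}$.

For $i=k$, (C2) holds because the partitions given by $\chi^{s,q}$ stabilise on any two graphs. The other cases follow by permuting entries.

**Proof of Proposition 3.** Consider an update of $\mathcal X(v,i)$. Every aggregated ReIGN(2) term [1, Appendix D.1] is a sum $\sum_w\kappa(v,i,w)\mathcal X(p,p')$, or two nested sums of this kind. Here $\kappa$ is a function of the label, and $(p,p')$ is one of $(v,w)$, $(w,v)$, $(i,w)$, $(w,i)$, $(w,w)$. Transposing or copying the diagonal before the sum, and transposing after it, reduces each case to (1). These operations and all non-aggregated terms are instances of (1) too.

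By [1, Theorem 8], ReIGN(2) implements the layers of every model in $\Upsilon$. Their pooling functions consist of sums, pointwise maps and message passing on the input graph, which (1) also provides.

By [17] and inclusion–exclusion, a linear equivariant map is a combination of maps $\mathbf y\mapsto\epsilon(\mathbf y)\sum\mathcal Y(\cdot,\cdot,\cdot)$. Here $\epsilon$ tests equalities, and each argument is an entry of $\mathbf y$ or a summation index. A term without a summation index is available to (2). Any other sum involves at most two entries of $\mathbf y$, and layers (1) compute it one index at a time, treating pair weights and current node features separately. One re-selection then adds the terms and the bias and applies the nonlinearity. ∎

**Proof of Theorem 5.** By induction on $s$ and $q$, the network's labels in stage $s$ are determined by $\tau^{s-1}$, and its features after $q$ layers of that stage are determined by $\chi^{s,q}$. This gives the bound.

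On a finite set of graphs, each stage stabilises after finitely many rounds, and only finitely many colours occur. Encode the colours, and the pairs inside the multisets, as one-hot vectors. Sums then encode multisets injectively, and the term $w=v_k$ supplies $\chi^{s,0}$. Every remaining map is prescribed on finitely many inputs, so a ReLU MLP realises it.

Let $\operatorname{wl}$ be the stable $(k+1)$-WL colouring. Two tuples have the same colour exactly when they satisfy the same formulas of $(k+1)$-variable counting logic [9, 18]. Hence $\operatorname{wl}(\mathbf y)$ determines every $\operatorname{wl}(\mathbf y\circ g)$ and every multiset $\{\!\{\operatorname{wl}(\mathbf y[i/w]):w\in V\}\!\}$. If it determines $\tau^0(\mathbf y)$, induction through Definition 4 shows that $\operatorname{wl}(\mathbf v,v_k)$ determines $\chi^{s,q}(\mathbf v)$ and that $\operatorname{wl}(\mathbf y)$ determines $\tau^s(\mathbf y)$. Equal WL histograms therefore give equal $\chi^r$-histograms. ∎

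**Proof of Theorem 6.** We use [11, Theorem 5]: a strictly increasing chain of semisimple subalgebras of $M_d(\mathbb C)$ has at most $2d$ members.

Fix two $n$-node graphs. View a complex function on their $k$-tuples as a block-diagonal matrix, with one $n\times n$ block for each graph and each prefix $\mathbf p\in V^{k-2}$. Its order is $2n^m$. Let $\mathcal S_s$ be the space of functions that are constant on $\chi^s$-classes. It contains the identity and is closed under conjugate transposition, so the algebra $\langle\mathcal S_s\rangle$ it generates is semisimple.

For $X\in\mathcal S_{s+1}$ and $Y\in\mathcal S_s$ we have

$$(XY)(\mathbf p,a,b)=\sum_wX(\mathbf p,a,w)\,Y(\mathbf p,w,b).$$

The second factor is determined by $\tau^s(\mathbf p,a,b,w)$, so $XY\in\mathcal S_{s+1}$ by (C2). Hence $\langle\mathcal S_s\rangle\subseteq\mathcal S_{s+1}$.

Apply the chain bound to the algebras with odd indices $1,3,\dots,8n^m+1$. For some $s\le8n^m$ we get $\langle\mathcal S_{s-1}\rangle=\langle\mathcal S_{s+1}\rangle$, and therefore $\mathcal S_{s+1}=\mathcal S_s$.

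On these two graphs, $\chi^s(\mathbf v)$ now determines $\{\!\{\tau^s(\mathbf v,w):w\in V\}\!\}$. By (C1), $\tau^s$ is stable under $(k+1)$-WL refinement and refines atomic types, so it refines $\operatorname{wl}$. Equal $\chi^s$-histograms give equal $\tau^s$-histograms, and hence equal WL histograms. ∎

## B Proofs for Section 5 – The separating graphs

Fix $r$ and $\rho$. Put $L=4r+1$ and $\Lambda=(k+1)(2\rho+1)$. Let $\ell\ge1$ be least with $N:=4^{\ell m}\ge2r$. Then $L\le3N-1$ and $4^\ell\le4(2r)^{1/m}$.

### B.1 Addresses

Write $\mathbb F_4=\{0,1,\omega,\omega^2\}$, where $1+\omega+\omega^2=0$. Let $C=\mathbb F_4^\ell$ and

$$Z=\{a\in C^k:a_1+\dots+a_k=0\}.$$

The $N$ elements of $Z$ are *addresses*. We view them as $k\times\ell$ arrays. Any $k-1$ rows extend to exactly one address.

A *box* is a nonempty set $D\subseteq Z$ obtained by prescribing the first $h$ columns, for some $0\le h\le\ell$. Its projection $D_i$ to row $i$ has size $4^{\ell-h}$. Since columns sum to zero,

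$$a\in Z\ \text{ and }\ a_i\in D_i\text{ for at least }k-1\text{ rows }i\quad\Longrightarrow\quad a\in D.\tag{3}$$

Order the $4^m$ possible columns and read an address as a numeral in base $4^m$, least significant digit first. This lists $Z$ as $a^0,\dots,a^{N-1}$. Group the addresses other than $a^{N-1}$ by the position and value of their first non-maximal digit. The groups form a collection $\mathcal D$ of boxes. For each $D\in\mathcal D$ there is $\delta_D\in Z$ such that $a^{c+1}=a^c+\delta_D$ whenever $a^c\in D$. Moreover,

$$\sum_{D\in\mathcal D}|D_i|\le4^m\sum_{h=1}^{\ell}4^{\ell-h}\le4^{m+\ell}.\tag{4}$$

Finally, define

$$Ra=(a_2,\ \omega a_1+\omega^2a_2,\ \omega a_3,\dots,\omega a_k).$$

This map multiplies the sum of the rows by $\omega$, so it preserves $Z$. On the first two rows its characteristic polynomial is $(x+1)(x+\omega)$, so $R^3$ is the identity. It acts column by column and so maps boxes to boxes of the same size.

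### B.2 The equations

All equations are over $\mathbb F_2$. A *family* consists of one variable $x(b)$ for each $b\in C$. A *port* $P$ is a list of $k$ distinct families $x^P_1,\dots,x^P_k$. A *cut* is a pair $(P,a)$ with $a\in Z$. Its variables are $x^P_1(a_1),\dots,x^P_k(a_k)$, and its *parity* is their sum.

Ports belong to *stations*, and different stations share no variables. There are two kinds of station.

- A *hub* has one port.
- A *junction* has ports $P_0,P_1,P_2$, indexed modulo 3. They share exactly the three families $x_2^{P_j}=x_1^{P_{j+1}}$, called *corners*. For each $i\ge3$ and $b\in C$, the junction has the equation
$$x_i^{P_0}(b)+x_i^{P_1}(\omega b)+x_i^{P_2}(\omega^2b)=0.\tag{5}$$

A *link* $(P,Q,D,\delta)$ joins ports of different stations, where $D$ is a box and $\delta\in Z$. It has its own variables $p_{ij}=p_{ji}$ for distinct $i,j\in[k]$, and the equations

$$x_i^P(b)+x_i^Q(b+\delta_i)+\sum_{j\ne i}p_{ij}=0\qquad(i\in[k],\ b\in D_i).\tag{6}$$

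A *wire* $(P,Q,D,\delta)$ consists of a new hub $H$ and the links $(P,H,D,0)$ and $(H,Q,D,\delta)$.

**The core.** Take hubs $H_0,H_1,H_2$ and junctions $J_0,J_1,J_2$. Let $P_{e,j}$ be port $j$ of $J_e$. For $e,j\in\{0,1,2\}$:

- if $e+j\le2$, add the wire $(P_{e,j},H_{e+j},Z,0)$;
- otherwise, add a wire $(P_{e,j},H_{e+j-3},R^{e+j}D,R^{e+j}\delta_D)$ for every $D\in\mathcal D$.

Give the cut $(H_e,R^ea^c)$ the *time* $3c+e$, and call it the *main cut* of that time. Give $(P_{e,j},R^{e+j}a^c)$ the time $3c+e+j$. If $H$ is the middle hub of a wire starting at $P$, give $(H,a)$ the time of $(P,a)$.

**The tails.** For each $t\in\{0,1,L-1,L\}$, let $(H,a)$ be the main cut of time $t$. Attach to $H$ a path of $\Lambda$ links through new hubs, all with box $\{a\}$ and $\delta=0$. This is the *tail of time $t$*. A cut at one of its new hubs has the time of the cut at $H$ with the same address. The $k$ variables $x_i(a_i)$ of its last hub are *terminal*.

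The definitions give four properties.

- **(P1)** Two stations are joined by at most one link, and no link joins two junctions.
- **(P2)** For a link $(P,Q,D,\delta)$ and $a\in D$, the cuts $(P,a)$ and $(Q,a+\delta)$ have the same time.
- **(P3)** At a junction, the cuts $(P_j,R^ja)$ for $j=0,1,2$ have consecutive times.
- **(P4)** The time of a cut modulo 3 depends only on its port.

### B.3 The graphs and their symmetries

Call each equation (5) or (6) a *site* of row $i$. A site *sees* the variables in its equation, and also their families. A site that sees a terminal variable is *terminal*.

The nodes are the pairs $(f,\alpha)$, where $f$ is a site and $\alpha$ is an assignment to its variables that satisfies it. Nodes over distinct sites are adjacent if the sites share a variable and the assignments agree on all shared variables. There are at most $2^k$ nodes over each site. By (4), the total is $O_m(4^\ell+\Lambda)=O_m(r^{1/m}+\rho)$.

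Put $\beta(\xi)=1$ for the row-1 terminal variable of the tail of time $L$, and $\beta(\xi)=0$ for all other terminal variables. In both graphs, the attribute of $(f,\alpha)$ records $f$. If $f$ sees a terminal variable $\xi$, the attribute also records $\alpha(\xi)$ in $G_0$ and $\alpha(\xi)+\beta(\xi)$ in $G_1$. The graphs differ in nothing else.

A *state* is a sequence $\sigma:\mathbb Z\to\mathbb F_2$ with $\sigma(t)+\sigma(t+1)+\sigma(t+2)=0$. States have period 3, so $\sigma(P)$ is defined by (P4). The values of a state at two times that differ by 1 or 2 can be prescribed freely.

Let $U$ be the vector space of solutions of all the equations that have the form

$$x_i^P(b)=\lambda(b)+c_i^P,\qquad \sum_ic_i^P=\sigma(P),\tag{7}$$

for some $\mathbb F_2$-linear map $\lambda:C\to\mathbb F_2$ and some state $\sigma$. Under $u\in U$, a cut of time $t$ has parity $\sigma(t)$. We write $\sigma_u$ for this state.

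Given $\sigma$, call constants *admissible* if they have the sums in (7) and, at each junction, satisfy $c_2^{P_j}=c_1^{P_{j+1}}$ and $\sum_jc_i^{P_j}=0$ for $i\ge3$. Admissible constants extend to an element of $U$ for every $\lambda$. Indeed, (5) holds because $1+\omega+\omega^2=0$, while (6) becomes

$$\sum_{j\ne i}p_{ij}=c_i^P+c_i^Q+\lambda(\delta_i).\tag{8}$$

The right-hand sides sum to zero, and any degree parities with even sum are realised by a subgraph of a complete graph.

Each $u\in U$ acts on nodes by $(f,\alpha)\mapsto(f,\alpha+u)$, with $u$ restricted to the variables of $f$. We write this as $v\mapsto v+u$. It preserves adjacency. It carries the attributes of $G_0$ to those of $G_1$, except over terminal sites whose variable is *wrong*, meaning $u(\xi)\ne\beta(\xi)$.

We will use the following *flip*. Change $c_i$ and $c_j$ at the last hub of a tail, together with $p_{ij}$ in its last link. The result lies in $U$ and has the same state. Only the two terminal sites in rows $i$ and $j$ see a change.

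### B.4 What a few sites can see

A set of sites *exposes* a cut if it sees all the variables of that cut. A port is *full* if the set sees all its families.

**Lemma 11 (Full ports).** Suppose $|S|\le k$ and $P$ is full for $S$. Then $S$ has exactly one site in each row $i\ge3$, and no family is seen by two sites of $S$. If another port $Q$ is full, then $S$ consists of one site from each row of a link with ends $P$ and $Q$.

*Proof.* A site sees at most one variable of a given port. So $S$ has one site in each row $i\ge3$, and two link sites $f,f'$, with rows in $\{1,2\}$, that see $x_1^P$ and $x_2^P$. These two see nothing else at the station of $P$, so no other port there is full.

If $f$ and $f'$ both touch a second station, they belong to the same link by (P1). They lie in different rows of it, so they see different families at the second station too. This proves the first claim.

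If $Q$ is full, all $k$ sites touch both stations and so lie in the link joining them. The families seen by $f$ and $f'$ identify its ends as $P$ and $Q$. ∎

**Lemma 12 (Exposed times are close).** Cuts exposed by a set of at most $k$ sites have equal times. Cuts exposed by a set of $k+1$ sites have times that differ by at most 2.

*Proof.* The first claim follows from Lemma 11, (3) and (P2).

For the second, take exposed cuts $(P,a)$ and $(Q,a')$. Each is exposed by $k$ of the sites. So there are $k-1$ common sites, which see $k-1$ distinct variables of each cut.

*Same port.* The addresses agree in $k-1$ rows, so $a=a'$.

*Different ports of one junction.* We may assume $P=P_j$ and $Q=P_{j+1}$. A common site of row $i\ge3$ must be an equation (5), which gives $a'_i=\omega a_i$. A common site of row 1 or 2 must see the shared corner, which gives $a'_1=a_2$. So $a'$ and $Ra$ agree in $k-1$ rows and are equal. Now (P3) applies.

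*Different stations.* By (P1), the common sites lie in one link $(P^*,Q^*,D,\delta)$, and they occupy distinct rows of it. We may assume that $P^*$ is at the station of $P$. Their coordinates extend to an address $a^*$, which lies in $D$ by (3). The cuts $(P^*,a^*)$ and $(Q^*,a^*+\delta)$ have the same time.

The first two cases used only the $k-1$ common sites. They therefore apply to the pair $(P,a),(P^*,a^*)$ and to the pair $(Q,a'),(Q^*,a^*+\delta)$. At least one of the two stations is a hub, where the difference in time is zero. At the other it is at most 2. ∎

**Lemma 13 (Unexposed values can be changed).** Let $|S|\le k$ and $u\in U$. Suppose a state $\sigma'$ agrees with $\sigma_u$ at the times of all cuts exposed by $S$. Then some $u'\in U$ has state $\sigma'$ and agrees with $u$ on every variable seen by $S$.

*Proof.* Put $\sigma=\sigma'+\sigma_u$. It suffices to construct an element of $U$ with state $\sigma$ that vanishes on the seen variables, and add it to $u$.

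*Choosing $\lambda$.* If no port is full, take $\lambda=0$. Otherwise let $P$ be full, with seen variables $x_i^P(b_i)$, and put $\gamma=\sum_ib_i$. Choose $\lambda$ with $\lambda(\gamma)=\sigma(P)$. This is possible when $\gamma\ne0$. When $\gamma=0$, a cut at $P$ is exposed, so $\sigma(P)=0$. By Lemma 11, a second full port has the same $\gamma$ and the same value of $\sigma$.

*Choosing the constants.* For each seen variable $x_i^P(b)$, prescribe $c_i^P=\lambda(b)$. The prescriptions are consistent, since either $\lambda=0$ or each family is seen at most once. At a full port they have the required sum. At a hub that is not full, an unseen family supplies the required sum.

At a junction, first extend the prescriptions in each row $i\ge3$ so that $\sum_jc_i^{P_j}=0$. If $\lambda=0$, use zeros. Otherwise the row has one site, which prescribes either at most one constant here or three constants with sum zero. Write $z_j=c_1^{P_j}$ for the corner constants. It remains to satisfy

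$$z_j+z_{j+1}+\sum_{i\ge3}c_i^{P_j}=\sigma(P_j)\qquad(j=0,1,2).\tag{9}$$

Any two of these equations imply the third.

- If at most one corner is seen, solve for the other two.
- If all three corners are seen, some row $i\ge3$ contains no site of $S$. Solve for its three constants. Their sum is then zero.
- Suppose exactly two corners are seen, say $z_0$ and $z_1$. If $P_0$ is full, equation $j=0$ holds. If not, some row $i\ge3$ is unseen at $P_0$ and contains at most one site, because these $k-2$ rows contain at most $k-2$ sites. That row is also unseen at one of $P_1,P_2$. Changing its two unseen constants together, if necessary, satisfies equation $j=0$. In both situations, choose $z_2$ to satisfy equation $j=1$.

*Choosing the link variables.* In each link, the right-hand side of (8) is zero in every row that contains a site of $S$. Set all $p_{ij}$ incident with these rows to zero. The remaining right-hand sides sum to zero, so (8) can be solved on the complete graph of the remaining rows. ∎

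### B.5 The graphs are not separated in $r$ stages

For a set $T$ of at most $k+1$ sites, let $\operatorname{Times}(T)$ be the set of times of the cuts it exposes. If $T$ consists of $k+1$ sites of one tail, also include the time of that tail. Sites of a tail expose only cuts of that tail's time. So Lemma 12 remains true for $\operatorname{Times}$, which is also monotone under inclusion.

Let $\sigma^*$ be the state with $\sigma^*(L-1)=0$ and $\sigma^*(L)=1$. Say that $u$ is *correct on the tail of time $t$* if $\sigma_u(t)$ equals the sum of $\beta$ over its terminal variables. That sum is $0$ for $t\in\{0,1\}$ and $\sigma^*(t)$ for $t\in\{L-1,L\}$. Equivalently, an even number of these variables are wrong.

For $1\le s\le r$, call $t$ *$s$-early* if $t\le2s-1$, and *$s$-late* if $t\ge L-2s+1$. An $s$-early and an $s$-late time differ by at least 3.

For $u\in U$ and $0\le s\le r$, call $(T,u)$ *$s$-safe* if $T$ sees no wrong terminal variable and the following holds.

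- For $s=0$: $u$ is correct on every tail $W$ with $\operatorname{Times}(T\cap W)\ne\emptyset$.
- For $s\ge1$: on $\operatorname{Times}(T)$, the state $\sigma_u$ is zero at $s$-early times and equals $\sigma^*$ at $s$-late times.

Safety is preserved when $s$ decreases or $T$ shrinks.

**Lemma 14 (Local policies see no difference).** Let $\pi$ have radius $\rho$, and let $T$ be the set of sites under $\mathbf y$. If $(T,u)$ is $0$-safe, then $\tau^0_{G_0}(\mathbf y)=\tau^0_{G_1}(\mathbf y+u)$.

*Proof.* Make two sites adjacent when they share a variable, and let $B$ be the set of sites within distance $\rho$ of $T$. The $\rho$-neighbourhoods of both tuples lie over $B$. It suffices to give an isomorphism between the subgraphs over $B$ that sends $\mathbf y$ to $\mathbf y+u$. We define it separately on each connected component $K$ of $B$.

If $K$ has no terminal site, shift by $u$. Otherwise $K$ lies within one tail, since any two of its sites are at distance at most $k(2\rho+1)+2\rho<\Lambda$.

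If $u$ is not correct on that tail, safety gives $\operatorname{Times}(T\cap K)=\emptyset$, and in particular $|T\cap K|\le k$. Lemma 13 then makes $u$ correct on the tail without changing what $T\cap K$ sees. In either case the tail now has an even number of wrong variables, none of them seen by $T\cap K$. Flip them in pairs, and shift $K$ by the resulting element of $U$. ∎

**Lemma 15 (Extension).** Let $1\le s\le r$, and let $(S,u)$ be $s$-safe with $|S|\le k$. Let $T=S\cup\{f\}$, and let $S'\subseteq T$ with $|S'|\le k$. Then some $u'\in U$ agrees with $u$ on the variables seen by $S$, makes $(T,u')$ $(s-1)$-safe, and makes $(S',u')$ $s$-safe.

*Proof.* We first choose a state $\sigma'$ that agrees with $\sigma_u$ on $\operatorname{Times}(S)$.

*Case 1: $\operatorname{Times}(S)$ is empty, or its element is $s$-early or $s$-late.* By Lemma 12, $\operatorname{Times}(T)$ cannot contain both an $s$-early and an $s$-late time. Take $\sigma'=\sigma^*$ if it contains an $s$-late time, and $\sigma'=0$ otherwise. This meets the state condition for $T$ at level $s$.

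Case 1 applies whenever $T$ has at least $k$ sites in one tail. Indeed, a cut exposed by $S$ then has $k-1$ of its variables seen from that tail. It is therefore at a hub touched by the tail and has the tail's address, so its time is $0$, $1$, $L-1$ or $L$.

*Case 2: $\operatorname{Times}(S)=\{t\}$ with $2s\le t\le L-2s$.* Here $T$ imposes no condition on the state at level $s-1$. For $s\ge2$, this is because its times lie in $[2s-2,L-2s+2]$. For $s=1$, it is because $T$ has fewer than $k$ sites in every tail.

Prescribe $\sigma'(t)=\sigma_u(t)$. The set $S'$ has at most one time $t'$. If $t'$ is $s$-early or $s$-late, then $1\le|t-t'|\le2$, so we can also prescribe the required value at $t'$.

In both cases, Lemma 13 gives $u'$ with state $\sigma'$. It remains to treat a wrong terminal variable seen by $f$, in which case $f\notin S$. If another terminal site of that tail is outside $T$, flip the two variables. Otherwise $T$ contains all $k$ terminal sites of the tail, so we are in Case 1 and $u'$ is correct on it. The other $k-1$ terminal variables are seen by $S$ and are not wrong, so the one seen by $f$ cannot be wrong either. ∎

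**Proof of Theorem 7(a).** We show by induction on $s\le r$ that

$$\tau^s_{G_0}(\mathbf y)=\tau^s_{G_1}(\mathbf y+u)\quad\text{and, for }s\ge1,\quad\chi^s_{G_0}(\mathbf v)=\chi^s_{G_1}(\mathbf v+u)$$

whenever the sites under the tuple form an $s$-safe pair with $u$. Lemma 14 is the case $s=0$.

For $s\ge1$, we prove the equality for $\chi^{s,q}$ by induction on $q$. The case $q=0$ follows from the claim for $\tau^{s-1}$. In the inductive step, the colours of re-indexed tuples agree because subsets of safe sets are safe.

To compare the multisets, fix a site $f$. Apply Lemma 15, taking $S$ to be the sites under $\mathbf v$, and $S'$ to be $f$ together with the sites under $v_1,\dots,v_{k-1}$. We have $\mathbf v+u'=\mathbf v+u$. The map $w\mapsto w+u'$ is a bijection of the nodes over $f$, and it preserves both $\tau^{s-1}(\mathbf v,w)$ and $\chi^{s,q}(\mathbf v[k/w])$. Doing this for every $f$ shows that the multisets agree. This proves the claim for $\chi^s$, and the claim for $\tau^s$ follows from its definition.

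Finally, every set of at most $k$ sites is $r$-safe with some $u$: start from the empty set and apply Lemma 15 repeatedly with $S'=T$. For each $k$-tuple of sites, shifting by such a $u$ is a colour-preserving bijection between the node tuples over it. So the $\chi^r$-histograms agree. ∎

### B.6 The graphs are separated in $r+1$ stages

**Proof of Theorem 7(b).** Call $\mathbf v$ in $G_0$ and $\mathbf v'$ in $G_1$ *$s$-matched* if they have the same $\chi^s$-colour. Matched tuples lie over the same sites, because attributes record sites.

Suppose the sites $f_1,\dots,f_k$ see the respective variables of a cut. For $s$-matched tuples over these sites, add the $2k$ values that their nodes give to the respective variables. Call this sum the *discrepancy*, and let $\Delta_s\subseteq\mathbb F_2$ be the set of discrepancies that occur. By (C1), $\Delta_{s+1}\subseteq\Delta_s$.

We use one observation. If two sites share exactly one variable, adjacency between their nodes says whether they agree on it. So, for two tuples with equal atomic types, the difference in that variable is the same at both sites.

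*Changing sites.* Two distinct sites that see the same port variable share no other variable. By (C2), we can exchange one for the other while keeping the tuples $s$-matched. The observation, applied to the extended $(k+1)$-tuples, shows that the discrepancy is unchanged. Hence $\Delta_s$ depends only on the cut.

*Crossing a link.* For $a\in D$, the $k$ equations (6) with $b=a_i$ expose both $(P,a)$ and $(Q,a+\delta)$. Add these equations for both matched tuples. The sites in rows $i$ and $j$ share only $p_{ij}$, so its contributions cancel by the observation. The two cuts therefore have the same $\Delta_s$.

Write $\Delta_s(t)$ for the set at the main cut of time $t$. Following the tails to their terminal attributes gives

$$\Delta_1(t)\subseteq\{0\}\ \ (t=0,1),\qquad\Delta_1(t)\subseteq\{\sigma^*(t)\}\ \ (t=L-1,L).\tag{10}$$

*Crossing a junction.* Let $0\le t\le L-2$. Some junction has cuts $(P_j,R^ja)$ of times $t+j$, for $j=0,1,2$, and each is joined by a wire to its main cut. Let $f_j$ be the row-1 site of that wire that sees $x_1^{P_j}((R^ja)_1)$. For $i\ge3$, let $h_i$ be equation (5) with $b=a_i$.

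Since $(Ra)_1=a_2$, the sites $f_j,f_{j+1},h_3,\dots,h_k$ expose $(P_j,R^ja)$. For any node tuple over all $k+1$ of these sites, the three parities sum to zero: each corner value occurs twice, and each $h_i$ contributes its equation.

Let $s\ge2$, and start with $s$-matched tuples for one of the three cuts. By (C2), we can add the missing site so that the tuples for a chosen second cut are $s$-matched and the extended tuples have equal $\tau^{s-1}$. The tuples for the third cut are then $(s-1)$-matched. So, for every ordering $t_1,t_2,t_3$ of $t,t+1,t+2$,

$$\Delta_s(t_1)\subseteq\Delta_s(t_2)+\Delta_{s-1}(t_3).\tag{11}$$

*Conclusion.* We claim that $\Delta_s(t)\subseteq\{0\}$ whenever $0\le t\le2s-1$ and $s\le r+1$. The case $s=1$ is (10). For the inductive step, apply (11) first to $(2s-2,2s-3,2s-4)$ and then to $(2s-1,2s-2,2s-3)$. Since $\sigma^*$ satisfies the recurrence, the same argument from the other end gives $\Delta_s(t)\subseteq\{\sigma^*(t)\}$ for $L-2s+1\le t\le L$.

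At $s=r+1$, both ranges contain $2r$ and $2r+1$. The nonzero state $\sigma^*$ equals 1 at one of these times, say $t$, so $\Delta_{r+1}(t)=\emptyset$. Take any tuple of $G_0$ over sites that expose the main cut of time $t$. Its $\chi^{r+1}$-colour does not occur in $G_1$, so the graphs are separated. ∎
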